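\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\cI}{\mathcal I}
\newcommand{\gibbs}[1]{\left\langle #1\right\rangle_0}
\DeclareMathOperator{\Tr}{Tr}

\title[Inverse-polynomial accuracy is optimal for the SK model under ETH]
{Inverse-polynomial accuracy is optimal for counting in the high-temperature
Sherrington--Kirkpatrick model under randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately the partition function of the zero-field
Sherrington--Kirkpatrick (SK) model can be estimated on a typical interaction
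matrix. At inverse temperature $\beta<1$, relative error $n^{-M}$ is known to
be attainable in polynomial time for each fixed $M$. We show that this is the
limit, assuming the randomized exponential time hypothesis. For every fixed
rational $0<\beta<1$ and every large fixed $M$, attaining relative error
$n^{-M}$ with any constant probability requires time $n^{\Omega(M/\log M)}$.
Hence no polynomial-time algorithm attains relative error $n^{-\omega(1)}$
with constant probability.

In the same range of $\beta$, and without any hypothesis, we give an algorithm
with exponent $(2/3+o(1))M$ as $M\to\infty$. We also prove that the optimal
exponent is $o(M)$ if and only if the solutions of binary constraint systems
with $k$ constraints can be counted with exponent $o(k)$.

The lower bound comes from a worst-case to average-case reduction in which the
required accuracy exponent $M$ is the number of constraints, however large
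their domains are. We list decode the algorithm along Gaussian circles, and
cancel the influence of the surrounding spin glass by averaging over a small
family of gauge transformations.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Random spin systems are a natural testing ground for the average-case
complexity of counting. Worst-case hardness says little about them, since an
algorithm may exploit every regularity of a typical sample. The basic example
is the Sherrington--Kirkpatrick (SK) model~\cite{SK}.

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent
entries $A_{ij}\sim N(0,1/n)$ for $i<j$. At inverse temperature $\beta$, the
partition function and the Gibbs distribution are
\[
 Z(A)=\sum_{\sigma\in\{\pm1\}^n}\exp(\beta\langle\sigma,A\sigma\rangle/2),
 \qquad
 \mu_A(\sigma)=\frac{\exp(\beta\langle\sigma,A\sigma\rangle/2)}{Z(A)}.
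\]

Counting in the high-temperature phase $\beta<1$ has recently become
tractable. Hou, Liu, and Yu~\cite[Corollary~1.3]{HLY} use simulated annealing
to estimate $Z(A)$ to relative error $n^{-M}$ in time $n^{O_{\beta,M}(1)}$,
with high probability over $A$. Deterministic algorithms with such a guarantee
appear in~\cite{HLMM,SZ}. In all of them, the exponent grows with $M$.

For sampling, this growth can be avoided. The spectral gap reported
in~\cite{OpenAI} implies that $O_\beta(n^2+Mn\log n)$ Glauber updates give
total-variation error $n^{-M}$. It is natural to ask whether counting admits a
similar improvement, or at least whether some error smaller than every inverse
polynomial can be reached in polynomial time.

We show that both answers are negative under the randomized exponential time
hypothesis, and we determine the growth of the exponent up to a logarithmic
factor.

\subsection{Our results}

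Throughout, $\beta\in(0,1)$ is a fixed rational number. Algorithms are
randomized, running time is worst-case bit cost, and the entries of $A$ are
supplied rounded down to multiples of $2^{-n}$. An \emph{$(M,p)$-estimator}
outputs a number $\widehat Z$ such that, for all sufficiently large $n$,
\[
 \P\bigl[\,|\widehat Z/Z(A)-1|\le n^{-M}\bigr]\ge p .
\]
The probability is over both $A$ and the coins of the algorithm. Let
$s_\beta(M,p)$ be the infimum of all $s$ for which some $(M,p)$-estimator runs
in time $O(n^s)$, and put $s_\beta(M)=s_\beta(M,2/3)$.

Our main result assumes the randomized exponential time hypothesis (rETH): for
some $c>0$, no bounded-error algorithm decides $3$-SAT on $\nu$ variables in
time $O(2^{c\nu})$.

\begin{theorem}[Lower bound on the exponent]\label{thm:lower}
Assume rETH. There are constants $c,M_0>0$ such that, for every rational
$0<\beta<1$, every $p\in(0,1)$, and every $M\ge M_0$,
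\[
 s_\beta(M,p)\ge \frac{cM}{\log M}.
\]
\end{theorem}

The bound applies at arbitrarily high fixed temperatures, and to algorithms
that succeed on only one percent of the matrices. An algorithm with error
$n^{-\omega(1)}$ is an estimator for every fixed $M$, so the accuracy achieved
in~\cite{HLY} is the best possible in the following sense.

\begin{corollary}[Inverse-polynomial accuracy is optimal]\label{cor:limit}
Assume rETH. Fix a rational $0<\beta<1$, a constant $p>0$, and a sequence
$M_n\to\infty$. No polynomial-time algorithm estimates $Z(A)$ to relative
error $n^{-M_n}$ with probability at least $p$ for all large $n$.
\end{corollary}

The next result shows that Theorem~\ref{thm:lower} is sharp up to the
logarithm. It also improves on the factor $n^{2M}$ paid by averaging
independent samples.

\begin{theorem}[Upper bound on the exponent]\label{thm:upper}
There is a function $\alpha(M)=(2/3+o(1))M$, as $M\to\infty$, with the
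following property. For every rational $0<\beta<1$ and every $M>0$, an
algorithm running in time $O_{\beta,M}(n^{\alpha(M)})$ estimates $Z(A)$ to
relative error $n^{-M}$, with probability tending to one as $n\to\infty$.
\end{theorem}

The remaining logarithm is tied to a problem with no randomness in its input.
Let $h(k)$ be the infimum of all $a$ for which a bounded-error algorithm
counts, in time $O(N^a)$, the solutions of a system of at most $k$ binary
constraints over domains of size at most $N$. Whether $h(k)$ grows linearly is
a counting version of Marx's question ``Can you beat treewidth?''~\cite{Marx}.

\begin{theorem}[Comparison with sparse constraint systems]\label{thm:equiv}
There is an absolute constant $C$ such that, for every rational $0<\beta<1$
and every integer $k\ge1$,
\[
 s_\beta(k)\le 4h(8k)+C,\qquad h(k)\le C\sqrt{k\,(1+s_\beta(8k))}.
\]
In particular, $s_\beta(M)=o(M)$ if and only if $h(k)=o(k)$.
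\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:equiv} are unconditional. We make no
claim about $\beta\ge1$, and Theorem~\ref{thm:lower} gives no information for
small $M$.

\subsection{Related work}

\subsubsection{Counting algorithms}
Bencs, Huang, Lee, Liu, and Regts~\cite{BHLLR} obtained quasipolynomial-time
counting from zero-freeness. Besides the annealing algorithm of~\cite{HLY},
polynomial-time algorithms were given by Harbuzova, Lepsveridze, Majid, and
Moitra~\cite{HLMM} and by Schmidhuber and Zlokapa~\cite{SZ}. The last two use
color coding in graph expansions related to that of Aizenman, Lebowitz, and
Ruelle~\cite{ALR}, and their exponents may depend on $\beta$. As noted
in~\cite{HLMM}, the spectral-gap argument of~\cite{OpenAI} also gives counting
by annealing. Like these graph expansions, our algorithm discards graphs with
much branching. It sums the remaining paths and cycles with a resolvent
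instead of color coding, which preserves the sparsity of the computation. The
algorithms of~\cite{HLY,HLMM} are stated with unit-cost real arithmetic,
whereas Theorem~\ref{thm:upper} is in the same model as our lower bound.

\subsubsection{Average-case hardness}
The closest published hardness result is due to Gamarnik and
K{\i}z{\i}lda\u{g}~\cite{GK}, who proved that \emph{exact} evaluation of the
SK partition function is $\#\mathsf P$-hard on average. Their method descends
from Lipton's interpolation argument~\cite{Lipton} and its Gaussian version
by Aaronson and Arkhipov~\cite{AA}. For Gaussian permanents, Bouland, Datta,
Fefferman, and Hern\'andez~\cite{BDFH} tolerate relative error
$\exp(-O(n^\delta))$ by diluting a small worst-case instance and extracting a
coefficient. We use both of these ideas. We also use the idea of Sudan,
Trevisan, and Vadhan~\cite{STV} that one correct value can select a polynomial
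from a list. Fine-grained average-case hardness of exactly counting small
patterns was developed in~\cite{BBB,DLV}.

\subsubsection{Sparse constraint systems}
Marx~\cite{Marx} proved under ETH that systems with $k$ binary constraints
need exponent $\Omega(k/\log k)$. Curticapean, D\"oring, Neuen, and
Wang~\cite{CDNW} gave a short proof using Bene\v{s} networks. We adapt their
routing, because we need an additional bound on the number of partial
solutions. Table~\ref{tab:related} summarizes the results on the SK model.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Work & Relative error & Method & Guarantee\\
\midrule
\cite{BHLLR} & $n^{-M}$ & zero-freeness & quasipolynomial time\\
\cite{HLY} & $n^{-M}$ & simulated annealing & time $n^{O_{\beta,M}(1)}$\\
\cite{HLMM,SZ} & $n^{-M}$ & color coding & deterministic time $n^{O_{\beta,M}(1)}$\\
This paper & $n^{-M}$ & diagram expansion & time $n^{(2/3+o(1))M}$\\
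\midrule
\cite{GK} & $0$ & interpolation & $\#\mathsf P$-hard on average\\
This paper & $n^{-M}$ & decoding and gauge averaging & time $n^{\Omega(M/\log M)}$ needed under rETH\\
\bottomrule
\end{tabular}
\medskip
\caption{Counting for a typical SK matrix. The rows with error $n^{-M}$ are for
fixed $0<\beta<1$ and fixed $M$.}
\label{tab:related}
\end{table}

\section{Technical overview}

\subsection{The idealized independent case}
Suppose first that we may choose the couplings among $m$ spins freely, and
that these spins do not interact with the others. A mixed derivative of order
$k$ of the partition function at zero coupling is then the mean of a product
of $k$ quadratic forms in independent uniform signs. The fourth cumulant of
such signs is nonzero only when its four indices agree. It can therefore
represent a variable shared by four constraints, while each quadratic form
represents one constraint. In this way, $O_k(1)$ derivatives of order $k$
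count the solutions of a $4$-regular system with $k$ constraints and domains
of size $N=\Theta_k(m)$.

\subsection{Recovering moments from typical inputs}
In the SK model we take a block of $m\le n^{1/30}$ spins and freeze all
couplings outside the block. The couplings inside have total size
$n^{-\Omega(1)}$. Up to the permitted error, the partition function is thus a
polynomial of degree $2k$ in them. The degree does not depend on $m$, and
this is why inverse-polynomial accuracy suffices.

The estimator may be wrong on most blocks. We guess that it is right at one
random block, the \emph{anchor}. A circle through the anchor consists of
Gaussian blocks, so a constant fraction of its points are usually answered
correctly, and the anchor identifies the correct interpolant. Extrapolation
then evaluates the polynomial at worst-case points.

\subsection{Cancelling the background}
The main difficulty is that the $m$ spins are coupled to the other $n-m$. We
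obtain moments under a Gibbs distribution rather than under the uniform
distribution. The resulting error is a sum over assignments that are
inconsistent at some set $D$ of variables. Each inconsistent variable costs a
factor $n^{-\Omega(1)}$, but there may be $N^{\Theta(k)}$ assignments, so the
error can be much larger than the answer.

We treat small and large $D$ differently. Replacing each $\sigma_u$ by
$z_u\sigma_u$ leaves the answer unchanged and multiplies each error term by a
character of $z$. Averaging over a $4t$-wise independent family removes all
terms with $|D|\le t$, at cost $N^{4t}$. The terms with $|D|>t$ are negligible
once the number of partial solutions is controlled. In a routing network with
$B$ wires, the inputs determine everything else, and we can take $t$ to be a
small multiple of $B$. Since $k=\Theta(B\log B)$, this gives
Theorem~\ref{thm:lower}.

\subsection{From cumulants to an algorithm}
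For the upper bound, we expand the uniform distribution on the cube around the
Gaussian distribution. Each order of the expansion gains a factor
$n^{-1/2+o(1)}$, and the terms of order $j$ are sums over graphs with at most
$2j$ edges. Thus $2M$ orders suffice, and the work consists of counting
solutions of constraint systems with $O(M)$ constraints.

\section{Preliminaries}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all fixed
parameters, but not on $n,m,N$. Exponents called \emph{absolute} depend on
nothing. For $S\subseteq[n]$ we write $\sigma_S=\prod_{u\in S}\sigma_u$.

\subsection{The normalized partition function}
Put $L(A)=Z(A)/\E Z(A)$, where $\E Z(A)=2^n\e^{\beta^2(n-1)/4}$. By
\cite[Lemma~3.3]{HLY}, $\E[L(A)^{-1}]\le(1-\beta^2)^{-1/2}$. Hence
\begin{equation}\label{eq:tight}
 \P[L(A)\le x]\le x(1-\beta^2)^{-1/2}\qquad(x>0).
\end{equation}

\subsection{Binary constraint systems}
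An instance $\cI$ consists of a loopless multigraph $H$, a domain $\Sigma_a$
of size at most $N$ for each vertex $a$, and a constraint
$\chi_e:\Sigma_a\times\Sigma_{a'}\to\{0,1\}$ for each edge $e=aa'$. Its number
of solutions is
\[
 \#\cI=\sum_{x\in\prod_a\Sigma_a}\ \prod_{e=aa'}\chi_e(x_a,x_{a'}).
\]
For $D\subseteq V(H)$, the instance $\cI-D$ is obtained by deleting $D$ and
all incident constraints. We call $\cI$ \emph{$b$-determined} if
\[
 \#(\cI-D)\le N^{b+|D|}\qquad\text{for every }D\subseteq V(H).
\]
Every instance with $r$ vertices is $r$-determined.

A CNF formula is \emph{$\nu$-sparse} if it has at most $\nu$ variables and at
most $\nu$ clauses, each clause has at most three literals, and each variable
occurs at most three times. By sparsification~\cite{IPZ} and variable
splitting~\cite{Tovey}, rETH gives a constant $\delta\in(0,1)$ such that no
bounded-error algorithm decides satisfiability of $\nu$-sparse formulas in
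time $O(2^{\delta\nu})$.

\subsection{Trigonometric interpolation}
Let $\mathcal T_d$ be the real trigonometric polynomials of degree at most
$d$.

\begin{lemma}\label{lem:trig}
Fix $d\ge1$. For every $\Delta>0$ there is $\Lambda(\Delta)\ge1$ such that the
following hold for all $f\in\mathcal T_d$.
\begin{enumerate}
\item[(i)] If $\varphi_1,\dots,\varphi_{2d+1}$ have pairwise circular distance
at least $\Delta$, then
$\|f\|_\infty\le\Lambda(\Delta)\max_i|f(\varphi_i)|$.
\item[(ii)] If $\psi$ is a uniform angle, then
$\P[\Lambda(\Delta)|f(\psi)|<\|f\|_\infty]\le 2d\Delta/\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero $f\in\mathcal T_d$ has at most $2d$ zeros, so (i) follows by
compactness. A set of normalized measure greater than $2d\Delta/\pi$ contains
$2d+1$ points at pairwise distance at least $\Delta$, chosen greedily. By (i),
the set in (ii) contains no such points.
\end{proof}

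\section{Gibbs moments from an estimator}\label{sec:moments}

In this section, we turn an estimator into a procedure that computes
worst-case moments of a typical Gibbs distribution. We describe it with real
numbers, and treat rounding in Appendix~\ref{app:precision}.

Fix an integer $k\ge1$ and a $(k,p)$-estimator with running time $O(n^s)$. Let
$m$ be large, let $n\ge m^{30}$, and set $U=[m]$. For
$X\in\R^{\binom U2}$, put
\[
 Q_X(\sigma)=\sum_{u<v}X_{uv}\sigma_u\sigma_v .
\]
Let $A[X]$ be the matrix obtained from $A$ by replacing $A_{uv}$ with
$X_{uv}/\sqrt n$ for all distinct $u,v\in U$. We write $Z_0=Z(A[0])$, and
$\gibbs{\cdot}$ for expectation under $\mu_{A[0]}$.

A \emph{query at $X$} runs the estimator on $A[X]$ with fresh coins. An
\emph{anchor} is a triple $(A[0],G,a_0)$, where $A$ is an SK matrix, $G$ is an
independent standard Gaussian vector in $\R^{\binom U2}$, and $a_0$ is the
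answer to a query at $G$. Note that $A[G]$ is again an SK matrix.

\begin{proposition}[Moment procedure]\label{prop:moments}
Fix $\eta>0$. For all large $m$, there is a set of \emph{good} anchors, of
probability at least $p-\eta$, and a procedure with the following property.
Given a good anchor and any $X_1,\dots,X_k\in\{-1,0,1\}^{\binom U2}$, it
returns
\[
 \gibbs{Q_{X_1}\cdots Q_{X_k}}
\]
with additive error $O(1/m)$, except with probability $\e^{-\Omega(n)}$.
Sampling the anchor and running the procedure on any anchor take time
$O(n^{s+C_0})$, where $C_0\ge1$ is absolute.
\end{proposition}

\subsection{Polynomial approximation}
Set $\theta=\beta/\sqrt n$ and $d=2k$. Then
$Z(A[X])=Z_0\gibbs{\e^{\theta Q_X}}$. We approximate the last factor by
\[
 P(X)=\sum_{j=0}^d\frac{\theta^j}{j!}\gibbs{Q_X^j}.
\]
If $\|X\|_\infty\le m$, then $\theta|Q_X|\le\theta m^3/2\le1/4$, and
\[
 \bigl|\gibbs{\e^{\theta Q_X}}-P(X)\bigr|\le(\theta m^3)^{d+1}\le m^{9k}n^{-k}.
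\]
Call a query at $X$ \emph{accurate} if $\|X\|_\infty\le m$ and its answer $a$
satisfies $|a/Z(A[X])-1|\le n^{-k}$. Every accurate query satisfies
\begin{equation}\label{eq:accurate}
 |a-Z_0P(X)|\le\varepsilon Z_0,\qquad Z_0/2\le a\le2Z_0,
 \qquad\text{where }\varepsilon=3m^{9k}n^{-k}.
\end{equation}
The anchor query is accurate with probability at least $p-o(1)$.

\subsection{List decoding on a Gaussian circle}

\begin{lemma}\label{lem:decode}
Fix $\xi\in(0,1)$. There are a constant $C_\xi$ and a procedure
$\mathrm{Decode}$, making $O(1)$ queries, with the following property. If $X$
is a standard Gaussian vector independent of the anchor, then
\[
 \P\bigl[\text{the anchor query is accurate and }
 |\mathrm{Decode}(X)-Z_0P(X)|>C_\xi\varepsilon Z_0\bigr]\le\xi .
\]
\end{lemma}

\begin{proof}
Choose an integer $T$, and then $\Delta,\Delta'>0$, such that each of
\[
 \frac{2d+1}{T+1},\qquad T^2\Delta,\qquad 2^T\cdot\frac{2d\Delta'}{\pi}
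\]
is at most $\xi/3$. Put $\Lambda=\Lambda(\Delta)$ and
$\Lambda'=\Lambda(\Delta')$. On input $X$, let
$\gamma(\varphi)=G\cos\varphi+X\sin\varphi$ and proceed as follows.
\begin{enumerate}
\item Draw independent uniform angles $\varphi_1,\dots,\varphi_T$, and let
$a_i$ be the answer to a query at $\gamma(\varphi_i)$.
\item For $I\subseteq[T]$ with $|I|=2d+1$, let $f_I\in\mathcal T_d$ be the
polynomial with $f_I(\varphi_i)=a_i$ for $i\in I$. Call $I$ admissible if
$a_i\in[a_0/4,4a_0]$ for all $i\in I$.
\item Choose an admissible $I$ minimizing $|f_I(0)-a_0|$, and return
$f_I(\pi/2)$.
\end{enumerate}
We return $0$ if no set is admissible or two of the angles are closer than
$\Delta$. The function $g(\varphi)=Z_0P(\gamma(\varphi))$ belongs to
$\mathcal T_d$, and our target is $g(\pi/2)$.

\emph{Step 1: make the anchor exchangeable with the other queries.}
Take independent standard Gaussian vectors $\widetilde G,\widetilde X$ and
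independent uniform angles $\psi_0,\dots,\psi_T$. Put
$\widetilde\gamma(\psi)=\widetilde G\cos\psi+\widetilde X\sin\psi$. By
rotation invariance, we may realize the experiment as
\[
 G=\widetilde\gamma(\psi_0),\qquad X=\widetilde\gamma(\psi_0+\pi/2),\qquad
 \varphi_i=\psi_i-\psi_0 .
\]
Query $i$ is then made at $\widetilde\gamma(\psi_i)$ for $0\le i\le T$. Given
$(A[0],\widetilde G,\widetilde X)$, the pairs $(\psi_i,a_i)$ are independent
and identically distributed.

\emph{Step 2: exclude three events.}
The first event is that query $0$ is accurate while at most $2d+1$ of the
$T+1$ queries are accurate. By exchangeability, its probability is at most
$(2d+1)/(T+1)$. The second is that two of $\varphi_1,\dots,\varphi_T$ are
closer than $\Delta$, which has probability at most $T^2\Delta$.

The third event is that some $I$, admissible or not, satisfies
\[
 \Lambda'|f_I(0)-g(0)|<\|f_I-g\|_\infty .
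\]
The polynomial $\psi\mapsto(f_I-g)(\psi-\psi_0)$ is determined by
$(A[0],\widetilde G,\widetilde X)$ and $(\psi_i,a_i)_{i\in I}$. It is
therefore independent of $\psi_0$, and its value at $\psi_0$ is
$f_I(0)-g(0)$. By Lemma~\ref{lem:trig}(ii) and a union bound, the third event
has probability at most $2^T\cdot2d\Delta'/\pi$.

\emph{Step 3: bound the error.}
Suppose that query $0$ is accurate and none of the three events occurs. Some
set $I$ consists of accurate queries. By \eqref{eq:accurate} and
Lemma~\ref{lem:trig}(i), it is admissible and satisfies
$|f_I(0)-a_0|\le(\Lambda+1)\varepsilon Z_0$. Let $I^*$ be the chosen set. Even
if the minimization has additive error $\varepsilon Z_0$, we obtain
\[
 \|f_{I^*}-g\|_\infty\le\Lambda'|f_{I^*}(0)-g(0)|
 \le\Lambda'(\Lambda+3)\varepsilon Z_0.\qedhere
\]
\end{proof}

\subsection{From Gaussian points to worst-case moments}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
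We may assume $\eta<1$. Apply Lemma~\ref{lem:decode} with
$\xi=\eta/(20(d+1))$. Call an anchor good if its query is accurate and,
conditionally on the anchor, Decode exceeds the error $C_\xi\varepsilon Z_0$
on a standard Gaussian input with probability at most $1/(10(d+1))$. By
Markov's inequality, good anchors have probability at least
$p-o(1)-\eta/2\ge p-\eta$. We fix one.

We first evaluate $P$ at an arbitrary $X$ with $\|X\|_\infty\le kd$. Draw a
standard Gaussian vector $G'$ and put $X(t)=(1-t)G'+tX$. For $t_j=j/m^2$ and
$0\le j\le d$, the relative entropy of $X(t_j)$ with respect to a standard
Gaussian vector is
\[
 \frac12t_j^2\|X\|_2^2+\frac12\binom m2\bigl((1-t_j)^2-1-2\log(1-t_j)\bigr)
 =O(m^{-2}).
\]
By Pinsker's inequality and a union bound, Decode succeeds at all $d+1$ points
$X(t_j)$ with probability at least $9/10-O(1/m)$.

The function $t\mapsto Z_0P(X(t))$ is a polynomial of degree at most $d$. Each
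Lagrange basis polynomial for the nodes $t_j$ has absolute value at most
$m^{2d}$ at $t=1$. Extrapolation therefore gives $Z_0P(X)$ with error
$O(m^{4k}\varepsilon Z_0)$. The median of $n$ independent repetitions has this
error except with probability $\e^{-\Omega(n)}$. We divide by the same
estimate at $X=0$. Since $P(0)=1$ and $|P(X)|\le2$, this gives $P(X)$ with
error $O(m^{13k}n^{-k})$.

Finally, the coefficient of $y_1\cdots y_k$ in $P(\sum_ey_eX_e)$ is
$\theta^k\gibbs{Q_{X_1}\cdots Q_{X_k}}$. It is a fixed linear combination of
the values at $y\in\{0,\dots,d\}^k$. After division by $\theta^k$, the error
is
\[
 O(m^{13k}n^{-k/2})=O(m^{-2k}),
\]
because $n\ge m^{30}$. We have made $O(n)$ queries in total.
\end{proof}

\section{Lower bounds from gauge averaging}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower}. Its main ingredient is the
following reduction.

\begin{proposition}[Worst-case to average-case reduction]\label{prop:reduction}
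Fix a loopless $4$-regular multigraph $H$ with $r$ vertices and $k=2r$ edges,
integers $b,t\ge1$, and $\eta>0$. Suppose that a $(k,p)$-estimator runs in
time $O(n^s)$. For all large $N$, one can sample an anchor that has the
following property with probability at least $p-\eta$. Given the anchor and
any $b$-determined instance $\cI$ on $H$ with domains of size at most $N$, a
procedure returns $\#\cI$ except with probability $\e^{-\Omega(N)}$. Sampling
and counting always take time $O(N^a)$, where
\begin{equation}\label{eq:exponent}
 a=4t+(32+4b/t)(s+C_0).
\end{equation}
\end{proposition}

\subsection{Correlations of the background}
The next lemma is the only step of the reduction that uses $\beta<1$. Its
proof is the standard comparison of a second moment with the Curie--Weiss
model, as in~\cite{BHLLR} and~\cite[Appendix~A]{HLY}.

\begin{lemma}\label{lem:decay}
Fix $k$, and let $m\to\infty$ with $n\ge m^{30}$. With probability $1-o(1)$,
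every $S\subseteq U$ with $1\le|S|\le2k$ satisfies
$|\gibbs{\sigma_S}|\le n^{-|S|/8}$.
\end{lemma}

\begin{proof}
Put $W_S=Z_0\gibbs{\sigma_S}/\E Z_0$. Let $\tau$ be uniform on $\{\pm1\}^n$.
Integrating over the couplings gives
\[
 \E W_S^2=\E_\tau\Bigl[\tau_S\exp\Bigl(\frac{\beta^2}{n}
 \sum_{i<j,\ \{i,j\}\not\subseteq U}\tau_i\tau_j\Bigr)\Bigr].
\]
Every monomial in $\tau$ has nonnegative mean. Expanding the exponential, we
see that the right side can only increase when we replace the exponent by
$\beta^2(\sum_i\tau_i)^2/(2n)$. With $g\sim N(0,1)$, we obtain
\[
 \E W_S^2\le\E\bigl[\tanh^{|S|}(\beta g/\sqrt n)\cosh^n(\beta g/\sqrt n)\bigr]
 \le n^{-|S|/2}\,\E\bigl[|g|^{|S|}\e^{\beta^2g^2/2}\bigr]=O(n^{-|S|/2}).
\]
Thus $\P[|W_S|>n^{-|S|/6}]=O(n^{-|S|/6})$. There are at most $n^{j/30}$ sets
of size $j$, so with probability $1-o(1)$ we have $|W_S|\le n^{-|S|/6}$ for
all sets in the statement.

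With probability $1-o(1)$, the entries of $A$ inside $U$ are at most
$m/\sqrt n$ in absolute value, and then $Z_0\ge Z(A)/2$. Since
$\E Z_0\le\E Z(A)$, this gives $W_\varnothing\ge L(A)/2$. By
\eqref{eq:tight}, $W_\varnothing\ge n^{-1/24}$ with probability $1-o(1)$. The
lemma follows from $\gibbs{\sigma_S}=W_S/W_\varnothing$.
\end{proof}

\subsection{Encoding variables by cumulants}
Let $\cI$ be an instance on $H$, and take $m=2rN$. We reserve distinct spins
$\sigma_{a,i,c}$ in $U$ for $a\in V(H)$, $i\in\Sigma_a$, and $c\in\{0,1\}$.
Number the four edges at each vertex, and let $e(a)\in[4]$ be the number of
$e$ at $a$. Put
\[
 \mathcal C=\{0000,0011,0101,0110\},\qquad
 \omega(c)=\begin{cases}-1/2,&c=0000,\\ 1/2,&\text{otherwise}.\end{cases}
\]
For $\mathbf c=(c^a)_a\in\mathcal C^{V(H)}$ and $e=aa'$, define
\[
 Q_e^{\mathbf c}(\sigma)=\sum_{i\in\Sigma_a,\,i'\in\Sigma_{a'}}\chi_e(i,i')\,
 \sigma_{a,i,c^a_{e(a)}}\,\sigma_{a',i',c^{a'}_{e(a')}} .
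\]
Since $H$ is loopless, this is $Q_X$ for some $X$ with entries in $\{0,1\}$.
We set
\begin{equation}\label{eq:F}
 F(\sigma)=\sum_{\mathbf c}\ \prod_a\omega(c^a)\prod_eQ_e^{\mathbf c}(\sigma).
\end{equation}
We regard functions on the cube as multilinear polynomials, and write
$\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

\begin{lemma}\label{lem:gadget}
If $\cI$ is $b$-determined, then
$F=\#\cI+\sum_{\varnothing\ne D\subseteq V(H)}F_D$, where every monomial of
$F_D$ has degree between $2|D|$ and $4|D|$, and
$\|F_D\|_1\le2^{|D|}N^{b+5|D|}$.
\end{lemma}

\begin{proof}
For $\mathbf i=(i_1,\dots,i_4)\in\Sigma_a^4$, put
\[
 \Theta_a(\mathbf i)=\sum_{c\in\mathcal C}\omega(c)\prod_{j=1}^4\sigma_{a,i_j,c_j}.
\]
Let $\mathrm{eq}(\mathbf i)$ be the indicator that all four indices agree. The
products for $0011$, $0101$, and $0110$ are constant exactly when the indices
match according to the corresponding pairing. Let $\Pi$ be the sum of these
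three indicators. The product for $0000$ has constant term
$\Pi-2\,\mathrm{eq}(\mathbf i)$. Hence
\[
 \Theta_a(\mathbf i)=\mathrm{eq}(\mathbf i)+R_a(\mathbf i),
\]
where $R_a(\mathbf i)$ involves only the spins reserved for $a$, has monomials
of degree two or four, and satisfies $\|R_a(\mathbf i)\|_1\le2$.

Expanding the quadratic forms in \eqref{eq:F} and summing over $\mathbf c$
gives
\[
 F=\sum_{(\mathbf i^a)_a}\ \prod_{e=aa'}\chi_e(i^a_{e(a)},i^{a'}_{e(a')})
 \prod_a\Theta_a(\mathbf i^a).
\]
Let $F_D$ collect the terms in which we choose $R_a$ for $a\in D$ and
$\mathrm{eq}$ for $a\notin D$. Then $F_\varnothing=\#\cI$. Different vertices
use disjoint spins, which gives the degree bounds. In a nonzero term of $F_D$,
the indices outside $D$ form a solution of $\cI-D$, and there are at most
$N^{4|D|}$ choices for the other indices. This gives the norm bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
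Take $m=2rN$ and $n=\lceil N^{32+4b/t}\rceil$, so that $n\ge m^{30}$ for large
$N$. Apply Proposition~\ref{prop:moments} with $\eta/2$. With probability at
least $p-\eta$, the anchor is good and satisfies the conclusion of
Lemma~\ref{lem:decay}. We fix such an anchor.

Identify $U$ with a subset of a field of characteristic two and size less than
$2m$. For each polynomial $f$ of degree less than $4t$ over this field, define
$z\in\{\pm1\}^U$ by letting $z_u$ be the sign given by the first bit of
$f(u)$. This produces a multiset $\mathcal Z$ of at most $(2m)^{4t}$ vectors,
over which $z_S$ has mean zero whenever $1\le|S|\le4t$.

Write $z\sigma$ for the coordinatewise product on $U$, and consider
\[
 V=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\gibbs{F(z\sigma)}.
\]
Each $Q_e^{\mathbf c}(z\sigma)$ is a quadratic form in $\sigma$ with
coefficients in $\{-1,0,1\}$. By \eqref{eq:F}, we can compute $V$ with error
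$O(1/m)$ from $4^r|\mathcal Z|=O(N^{4t})$ calls to the moment procedure. This
takes time $O(N^a)$.

It remains to compare $V$ with $\#\cI$. For $1\le|D|\le t$, the average over
$z$ annihilates every monomial of $F_D$. For $|D|=j>t$,
Lemmas~\ref{lem:decay} and~\ref{lem:gadget} bound the contribution of $F_D$ by
\[
 2^jN^{b+5j}n^{-j/4}\le2^jN^{b+5j-8j-bj/t}\le2^jN^{-3j}.
\]
There are at most $2^r$ sets $D$. Thus $V=\#\cI+o(1)$, and rounding our
estimate to the nearest integer gives $\#\cI$.
\end{proof}

\subsection{Routing a sparse formula}
For $B=2^q$, the Bene\v{s} network~\cite{Benes} has $B$ input wires, $B$
output wires, and $2q-1$ layers of $B/2$ switches. Each switch either passes
or exchanges its two incoming wires. Every permutation of the $B$ wires is
realized by a setting of the switches, which can be found in polynomial time.

\begin{lemma}\label{lem:routing}
Fix $B=2^q$ with $q\ge2$. There is a loopless $4$-regular multigraph $H$ with
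$(2q-1)B$ edges such that the following holds. From a $\nu$-sparse formula and
a partial assignment, one can construct a $(B/2)$-determined instance on $H$,
with $N=2^{6\lceil\nu/B\rceil}$, whose solutions correspond bijectively to the
satisfying extensions of the partial assignment. The construction takes time
$N^2\nu^{O(1)}$.
\end{lemma}

\begin{proof}
Put $w=3\lceil\nu/B\rceil$. Take $B$ source words and $B$ target words, each
with $w$ slots. Give each variable three slots in one source word, and each
clause three slots in one target word. Choose a bijection from source slots to
target slots that, for each occurrence of a variable in a clause, sends a
separate slot of the variable to a slot of the clause.

This bijection defines a $w$-regular bipartite multigraph on the words. By
K\H{o}nig's theorem, it splits into perfect matchings $\pi_1,\dots,\pi_w$.
Renumber the slots so that slot $j$ of source word $i$ is sent to slot $j$ of
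target word $\pi_j(i)$. Let each wire of the Bene\v{s} network carry $w$ bits,
and let the switches act on bit $j$ by a setting that realizes $\pi_j$.

The vertices of $H$ are the switches. The value of a switch is its pair of
incoming words, so there are at most $2^{2w}=N$ values. Each wire between
consecutive layers gives a constraint saying that the word received equals the
word sent. We restrict the domains in the first layer so that the three slots
of each variable agree and respect the partial assignment, and all unused
slots are zero. We restrict the domains in the last layer so that the outgoing
words satisfy their clauses. Finally, we join the $i$th switch of the first
layer to the $i$th switch of the last layer by two constraints that always
hold. The graph is now $4$-regular, and the solutions are as claimed.

A solution of $\cI-D$ is determined by its values in the first layer and by
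the words it receives on wires leaving $D$. There are at most $N^{B/2}$
choices for the former and $2^{2w|D|}=N^{|D|}$ for the latter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta$ be the constant for $\nu$-sparse formulas. Fix
$B=2^q\ge100/\delta$ and put $k=(2q-1)B$. We claim that
\begin{equation}\label{eq:claim}
 s_\beta(k,p)\ge\delta^2B/4000-C_0 .
\end{equation}
Otherwise, some $(k,p)$-estimator has exponent $s$ with
$s+C_0\le\delta^2B/4000$. Apply Proposition~\ref{prop:reduction} to the graph
of Lemma~\ref{lem:routing}, with $b=B/2$, $t=\lceil\delta B/100\rceil$, and
$\eta=p/2$. Since $t\le\delta B/50$ and $4b/t\le200/\delta$, the exponent in
\eqref{eq:exponent} satisfies
\[
 a\le0.08\,\delta B+\frac{232}{\delta}\cdot\frac{\delta^2B}{4000}<\frac{\delta B}{7}.
\]
As $N\le64\cdot2^{6\nu/B}$, each count takes time $O(2^{6\delta\nu/7})$.

Given a $\nu$-sparse formula, sample one anchor and assign the variables in
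order. Set the next variable to true if the computed number of satisfying
extensions with this choice is positive, and to false otherwise. Accept only
if the final assignment satisfies the formula. An unsatisfiable formula is
never accepted, and a satisfiable one is accepted with probability at least
$p/2-o(1)$. With $O(1/p)$ independent repetitions, we decide satisfiability
with bounded error in time $2^{6\delta\nu/7}\nu^{O(1)}$. This contradicts rETH
and proves \eqref{eq:claim}.

For large $M$, choose the largest $q$ with $(2q-1)2^q\le M$. Then
$B\ge M/(4\log_2M+2)$ and $s_\beta(M,p)\ge s_\beta(k,p)$. Since $\delta$ and
$C_0$ do not depend on $\beta$ or $p$, the theorem follows.
\end{proof}

\section{Diagram expansion and upper bounds}\label{sec:upper}

In this section, we prove Theorems~\ref{thm:upper} and~\ref{thm:equiv}. We
first construct an approximation to the partition function, and then express
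it through sparse graphs.

\subsection{Expansion around Gaussian spins}
The algorithm draws independent $N(0,2/n)$ diagonal entries and adds them to
$A$. Call the resulting matrix $J$. For $x\in\R^n$, the centered Gaussian
variables $Y_x=\langle x,Jx\rangle/2$ satisfy
$\E Y_xY_y=\langle x,y\rangle^2/(2n)$. Define polynomials $\Phi_\ell$ by
\[
 \exp\bigl(zY_x-z^2\|x\|_2^4/(4n)\bigr)=\sum_{\ell\ge0}z^\ell\Phi_\ell(x).
\]
Multiplying two such series and taking expectations gives
\begin{equation}\label{eq:orth}
 \E[\Phi_\ell(x)\Phi_{\ell'}(y)]
 =\mathbf 1_{\{\ell=\ell'\}}\frac{\langle x,y\rangle^{2\ell}}{(2n)^\ell\ell!}.
\end{equation}
With $\sigma$ uniform on the cube, we have
\begin{equation}\label{eq:LJ}
 L_J:=\sum_{\ell\ge0}\beta^\ell\,\E_\sigma\Phi_\ell(\sigma)
 =2^{-n}\e^{-\beta^2n/4+\beta\Tr J/2}Z(A)
 =\e^{\beta\Tr J/2-\beta^2/4}L(A).
\end{equation}

Write $\log\cosh y=\sum_{j\ge1}\kappa_{2j}y^{2j}/(2j)!$. The product formula
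for $\cosh$ gives $|\kappa_{2j}|\le(2j)!$. For $u\in\mathbb C$ and a
polynomial $f$, define
\[
 \mathsf E_uf=\E_{x\sim N(0,I_n)}[(\mathcal D_uf)(x)],\qquad
 \mathcal D_u=\exp\Bigl(\sum_{i=1}^n\sum_{j\ge2}
 \frac{u^{j-1}\kappa_{2j}}{(2j)!}\,\partial_i^{2j}\Bigr).
\]
This functional factorizes over coordinates, and each coordinate has formal
cumulants $u^{j-1}\kappa_{2j}$ of order $2j$. In particular,
$\mathsf E_1=\E_\sigma$. Expand $\mathsf E_u\Phi_\ell=\sum_ju^j\Phi_{\ell,j}$.
For a fixed integer $K\ge0$ and $\ell_0=\lceil\log^2n\rceil$, our
approximation is
\[
 \widetilde L=\sum_{\ell\le\ell_0}\beta^\ell\sum_{j\le K}\Phi_{\ell,j}.
\]

\begin{lemma}\label{lem:truncation}
For fixed $K$ and $\beta<1$, we have
$\|L_J-\widetilde L\|_{L^2}\le n^{-(K+1)/2+o(1)}$.
\end{lemma}

\begin{proof}
Put $\varrho=\sqrt n/(2\ell_0)^{10}$, and let $n$ be large enough that
$\varrho\ge2$. We first show that
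\begin{equation}\label{eq:circle}
 \E|\mathsf E_u\Phi_\ell|^2\le5\qquad(|u|=\varrho,\ 1\le\ell\le\ell_0).
\end{equation}
Let $m_{2a}=\mathsf E_ux_1^{2a}$. Odd moments vanish, and $m_0=m_2=1$. By the
moment--cumulant formula, $m_{2a}$ is a sum over at most $(2a)^{2a}$
partitions, each contributing at most $(2a)!\,\varrho^{a-1}$ in absolute
value. Hence
\[
 |m_{2a}|\le(2a)^{4a}\varrho^{a-1}\le\bigl((2\ell)^8\varrho\bigr)^{a-1}
 \qquad(2\le a\le\ell).
\]
Apply $\mathsf E_u$ in $x$ and $\mathsf E_{\bar u}$ in $y$ to \eqref{eq:orth}.
Writing $[v^\ell]$ for the coefficient of $v^\ell$, we obtain
\[
 \E|\mathsf E_u\Phi_\ell|^2
 =\frac{\sum_{i_1,\dots,i_{2\ell}}|\mathsf E_ux_{i_1}\cdots x_{i_{2\ell}}|^2}{(2n)^\ell\ell!}
 =\frac{(2\ell)!}{(2n)^\ell\ell!}\,[v^\ell]
 \Bigl(\sum_{a=0}^\ell\frac{|m_{2a}|^2v^a}{(2a)!}\Bigr)^n.
\]
All coefficients are nonnegative, so we may bound this one by evaluating at
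$v=2\ell/n$. Here $(2\ell)^{16}\varrho^2v\le(2\ell_0)^{-3}$, and therefore
\[
 n\sum_{a=1}^\ell\frac{|m_{2a}|^2v^a}{(2a)!}
 \le\ell+2\ell\sum_{a\ge2}(2\ell_0)^{-3(a-1)}\le\ell+1 .
\]
Using $\binom{2\ell}\ell4^{-\ell}\le(\pi\ell)^{-1/2}$ and
$\ell!\le\e\sqrt\ell\,(\ell/\e)^\ell$, we conclude that
\[
 \E|\mathsf E_u\Phi_\ell|^2
 \le\binom{2\ell}{\ell}4^{-\ell}\,\frac{\ell!\,\e^{\ell+1}}{\ell^\ell}
 \le\frac{\e^2}{\sqrt\pi}<5 .
\]

By Parseval's identity on the circle, \eqref{eq:circle} gives
$\|\Phi_{\ell,j}\|_{L^2}\le\sqrt5\,\varrho^{-j}$. For every $\ell$, we also
have $\|\E_\sigma\Phi_\ell\|_{L^2}\le1$, by \eqref{eq:orth} and the bound
$\E\langle\sigma,\sigma'\rangle^{2\ell}\le(2\ell-1)!!\,n^\ell$ for independent
uniform $\sigma,\sigma'$. Thus
\[
 \|L_J-\widetilde L\|_{L^2}
 \le\frac{2\sqrt5\,\varrho^{-K-1}+\beta^{\ell_0}}{1-\beta}
 =n^{-(K+1)/2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Evaluation through sparse graphs}
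For a multigraph $\Gamma$, possibly with loops, and a symmetric $n\times n$
matrix $C$, put
\[
 \hom(\Gamma,C)=\sum_{f:V(\Gamma)\to[n]}\ \prod_{aa'\in E(\Gamma)}C_{f(a)f(a')}.
\]
A \emph{diagram of order $j$} is such a multigraph with all degrees even and
at least four, and with $|E(\Gamma)|-|V(\Gamma)|=j$. It has at most $j$
vertices and at most $2j$ edges.

\begin{lemma}\label{lem:diagrams}
Fix $M>0$ and $K=\lfloor2M\rfloor$. With probability $1-o(1)$, one can
estimate $Z(A)$ to relative error $n^{-M}$ from $(\log n)^{O(1)}$ values
$\hom(\Gamma,C)$. Here each $\Gamma$ is a diagram of order at most $K$, and
each $C$ has integer entries with $n^{1+o(1)}$ bits. The additional running
time is polynomial with an absolute exponent.
\end{lemma}

\begin{proof}
Since $\Tr J\sim N(0,2)$, equations \eqref{eq:tight} and \eqref{eq:LJ} give
$L_J\ge1/\log n$ with probability $1-o(1)$. As $(K+1)/2>M$,
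Lemma~\ref{lem:truncation} shows that
$|\widetilde L/L_J-1|\le n^{-M}/2$ with probability $1-o(1)$. By
\eqref{eq:LJ}, it suffices to compute $\widetilde L$ with error
$2^{-\Omega(n)}$.

We may assume that the entries of $J$ lie in $[-1,1]$. As a polynomial in
these entries, $\widetilde L$ has degree at most $\ell_0$, and the absolute
values of its coefficients sum to $\exp(O(\log^3n))$. We may therefore round
$J$ to multiples of $2^{-n}$.

The polynomial $\Phi_\ell$ is an explicit linear combination of the products
$Y_x^a\|x\|_2^{2b}$ with $a+b=\ell$. Put $S=zJ+wI_n$ and
$f(x)=\exp(\langle x,Sx\rangle/2)$, regarded as a formal series in $z,w$. It
suffices to find the coefficients of $z^aw^bu^j$ in $\mathsf E_uf$ for
$a+b\le\ell_0$ and $j\le K$. Gaussian integration gives
\[
 \E_{x\sim N(0,I_n)}f(x+y)=\det(I_n-S)^{-1/2}\exp(\langle y,Cy\rangle/2),
 \qquad C=S(I_n-S)^{-1}.
\]
We apply $\mathcal D_u$ in the variable $y$ and set $y=0$. Each factor
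$\partial_i^{2j}$ gives a vertex of degree $2j$ with label $i$ and weight
$u^{j-1}$. By Wick's rule, the derivatives are paired in all possible ways,
and each pair contributes an entry of $C$. Hence
\[
 \mathsf E_uf=\det(I_n-S)^{-1/2}
 \sum_\Gamma c_\Gamma\,u^{|E(\Gamma)|-|V(\Gamma)|}\hom(\Gamma,C).
\]
The sum is over diagrams, including the empty one, and the rational constants
$c_\Gamma$ do not depend on $n$.

The series $C=\sum_{i\ge1}S^i$ and
$\det(I_n-S)^{-1/2}=\exp(\sum_{i\ge1}\Tr S^i/(2i))$ can be computed to total
degree $\ell_0$ by matrix multiplication. After truncating $C$, each required
$\hom(\Gamma,C)$ is a polynomial in $z,w$ of degree at most $2K\ell_0$. We
recover it from its values on the grid $\{0,\dots,2K\ell_0\}^2$. Multiplying
$C$ by $2^{n\ell_0}$ makes its entries at these points integers of the stated
size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
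Let $\Gamma$ be a diagram of order at most $K\le2M$. Replace each vertex of
degree $i$ by a path of $i-2$ vertices of degree three. The resulting graph
has $2(|E(\Gamma)|-|V(\Gamma)|)\le4M$ vertices and contracts to $\Gamma$.

Fomin and H{\o}ie~\cite{FH} proved that graphs with $v$ vertices and maximum
degree three have pathwidth at most $(1/6+o(1))v$. Thus the treewidth of
$\Gamma$ is at most $(2/3+o(1))M$. Dynamic programming on a tree decomposition
of width $w$ evaluates $\hom(\Gamma,C)$ with $O(n^{w+1})$ arithmetic
operations, here on integers with $n^{1+o(1)}$ bits. The theorem follows from
Lemma~\ref{lem:diagrams}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For the first inequality, apply Lemma~\ref{lem:diagrams} with $M=k$. Each
diagram has at most $4k$ edges. By the Chinese remainder theorem, it suffices
to compute $\hom(\Gamma,C)$ modulo each prime up to $n^2$. We may thus assume
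$0\le C_{ii'}<n^2$. Give each vertex of $\Gamma$ the domain $[n]$. Replace
each edge $aa'$ by a new variable with domain
\[
 \{(i,i',y):i,i'\in[n],\ y\in\mathbb Z,\ 0\le y<C_{ii'}\}
\]
and the two constraints $x_a=i$ and $x_{a'}=i'$. The instance has at most $8k$
constraints, domains of size at most $n^4$, and exactly $\hom(\Gamma,C)$
solutions. Repeating each bounded-error count $n$ times gives
$s_\beta(k)\le4h(8k)+C$.

For the second inequality, take an instance with at most $k$ constraints.
Isolated variables contribute a known factor and can be removed. Replace each
variable of degree $i$ by a path of $i$ copies joined by equality constraints,
with one original constraint at each copy. There are now at most $2k$
variables, of degree at most three. Add a disjoint copy of this graph with
singleton domains, and join each vertex $a$ to its copy by $4-\deg(a)$ edges.
Let all the new constraints hold identically. The number of solutions is
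unchanged, and the graph is loopless and $4$-regular, with at most $4k$
vertices and $8k$ edges. Only finitely many such graphs occur.

Fix $s_\beta(8k)<s\le s_\beta(8k)+1$. Apply Proposition~\ref{prop:reduction}
with $p=2/3$, $\eta=1/20$, $b=4k$, and $t=\lceil\sqrt{k(s+C_0)}\rceil$. The
count is correct with probability at least $3/5$ for large $N$, and
\eqref{eq:exponent} gives
\[
 h(k)\le20\sqrt{k(s+C_0)}+32(s+C_0)+4 .
\]
By Theorem~\ref{thm:upper}, $s+C_0$ is at most an absolute constant times $k$.
This proves the second inequality. Since $s_\beta$ is nondecreasing, the two
inequalities imply the last assertion.
\end{proof}

\appendix

\section{Finite precision}\label{app:precision}

We verify that the procedure of Section~\ref{sec:moments} can be run with the
claimed bit cost. Couple it with an implementation that generates each
Gaussian variable and each angle to $3n$ binary places. Outside an event of
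probability $2^{-\Omega(n)}$, this takes polynomial time with an absolute
exponent and determines every entry of every query matrix to within $2^{-2n}$.
We abort if the time bound is exceeded.

The estimator sees only entries rounded to multiples of $2^{-n}$. A Gaussian
variable with standard deviation at least $2^{-n}$ lies within $2^{-2n}$ of
such a multiple with probability $O(2^{-n})$, because its density is unimodal.
This applies to the entries of $A[G]$, and the exceptional anchors are
absorbed into $\eta$. Every other entry has the form
\[
 n^{-1/2}\bigl(G_{uv}\cos\varphi+((1-t_j)G'_{uv}+t_jX_{uv})\sin\varphi\bigr).
\]
We have $|\sin\varphi|\ge2^{-n/2}$ except with probability $O(2^{-n/2})$. In
that case the same estimate applies over the randomness of $G'_{uv}$. There
are polynomially many entries. Hence, except with probability
$2^{-\Omega(n)}$, both runs submit identical inputs to the estimator, and they
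agree on whether the angles are $\Delta$-separated.

For a good anchor, the remaining arithmetic involves only answers in
$[a_0/4,4a_0]\subseteq[Z_0/8,8Z_0]$, interpolation at separated angles, and
coefficients of size $n^{O(k)}$. Keeping $O(n)$ significant bits gives errors
of at most $2^{-\Omega(n)}Z_0$, which is smaller than $\varepsilon Z_0$ for
large $n$. Step~3 of Lemma~\ref{lem:decode} allows an error of this size in
the minimization, and all later error bounds are unchanged.

\end{document}
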